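\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\cB}{\mathcal{B}}
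\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{#1:} \textsl{#2}}

\begin{document}

\title[A Galerkin-Yosida proof for CBF equations with potential]
{A short Galerkin-Yosida proof of a solvability theorem for periodic
convective Brinkman-Forchheimer equations with potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Convective Brinkman-Forchheimer equations, maximal monotone operator,
strong solution, Galerkin method, Yosida approximation}
\subjclass[2020]{Primary 35Q35; Secondary 47H05, 76D03}

\begin{abstract}
We study the convective Brinkman-Forchheimer (CBF) inclusion
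\[
\frac{\partial\y}{\partial t}-\mu\Delta\y+(\y\cdot\nabla)\y+\alpha\y
+\beta|\y|^{r-1}\y+\nabla p+\Psi(\y)\ni\g,\quad \nabla\cdot\y=0,
\]
on the torus $\TT^d$, where $\mu,\beta>0$ and $\alpha\geq0$. The solenoidal
part of $\Psi$ is assumed to be maximal monotone, to have $\boldsymbol{0}$ in
its domain, and to satisfy an angle condition with the Stokes operator. Gautam,
Kinra and Mohan used the theory of $m$-accretive operators to obtain a unique
global strong solution for $\mathrm{H}^2$ initial data in the domain of the
potential and forcing in $\W^{1,1}(0,T;\rL^2)$. We give a short, self-contained
proof of their theorem. It uses \emph{one family of ordinary differential
equations, three estimates and one passage to the limit}, the Galerkin dimension
being chosen as a function of the Yosida parameter. The proof covers $d=2$ with
$r\geq1$, $d=3$ with $r>3$, and $d=r=3$ with $4\beta\mu\geq1$ (in place of
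$2\beta\mu\geq1$), and the potential need not be a subdifferential. In the
remaining three-dimensional cases with $r\geq1$, it gives the same conclusions
locally in time.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

\subsection{The model}
Let $\TT^d=(\RR/\mathbb{Z})^d$ with $d\in\{2,3\}$, and let $T>0$. We are
concerned with the velocity $\y$ and the pressure $p$ of an incompressible fluid
in a porous medium, governed by the convective Brinkman-Forchheimer (CBF)
equations with potential:
\begin{equation}\label{model}
\left\{
\begin{aligned}
\frac{\partial\y}{\partial t}-\mu\Delta\y+(\y\cdot\nabla)\y+\alpha\y
+\beta|\y|^{r-1}\y+\nabla p+\Psi(\y)&\ni\g &&\text{in }\TT^d\times(0,T),\\
\nabla\cdot\y&=0 &&\text{in }\TT^d\times[0,T),\\
\y(0)&=\y_0 &&\text{in }\TT^d.
\end{aligned}
\right.
\end{equation}
Here $\mu>0$, $\alpha\geq0$ and $\beta>0$ are the Brinkman, Darcy and
Forchheimer coefficients, $r\geq1$ is the absorption exponent, and $\g$ is a
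given force. The multi-valued term $\Psi$ models a state constraint or a
feedback law. The exponent $r=3$ is called critical.

The main theorem of Gautam, Kinra and Mohan \cite[Theorem 2.4]{GKM} provides a
unique global strong solution of \eqref{model} for $r\geq3$, with
$2\beta\mu\geq1$ when $d=r=3$. It assumes that the data are regular and that the
potential is a subdifferential satisfying an angle condition. The purpose of
this paper is to prove that theorem by a short and elementary argument.

\subsection{Literature survey}
For the equations without potential, global solvability is studied in
\cite{CJ,GM,HR,KZ}, among others. The authors in \cite{KZ} obtained
$\mathrm{H}^2$ solutions in three-dimensional bounded domains for $r>3$. The
authors in \cite{HR} proved global regularity on $\TT^3$ for $r>3$, and for
$r=3$ with $4\beta\mu\geq1$.

Navier-Stokes equations with a normal cone or a more general potential are
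treated by nonlinear semigroup theory in \cite{BS,Le}, after a truncation
(quantization) of the convective term. The angle condition (H.3) below comes
from \cite{Le,GKM}, and conditions of this type go back to \cite{BCP}. The work
\cite{GKM} carries the semigroup method over to \eqref{model}. Its sequel
\cite{GKM2} deals with normal cones and an additional pumping term. It dispenses
with one perturbation theorem used in \cite{GKM}, but still rests on
$m$-accretivity. More recently, the author in \cite{Ka} used Rothe's method to
construct local strong solutions of variational inequalities of Navier-Stokes
type, taking the regularity of the stationary problem as a hypothesis.

Regularizing a multi-valued term and then applying Galerkin's method is a
classical technique \cite{Li}; see \cite{DR} for Brinkman-Forchheimer equations
with friction on the boundary.

\subsection{Difficulties, approaches and novelties}
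The proof in \cite{GKM} has four stages. The single-valued part of the equation
is shown to be quasi-$m$-accretive. The potential is added by means of a
stationary Yosida approximation and a first limit. The generation theorem for
nonlinear semigroups is applied. Further regularity is then derived from a
second Yosida approximation, a new set of estimates, the Aubin-Lions lemma and a
Minty-Browder argument. The case $d=2$, $r=3$, $2\beta\mu<1$ requires
quantization as well.

We replace these stages by one ordinary differential equation, which involves
the Fourier projection $\rP_n$ and the Yosida approximation $\Phi_\lambda$ of
the potential. There is an obstacle to doing so. The projected equation contains
only $\rP_n\Phi_\lambda(\y)$, whereas the angle condition has the full norm of
$\Phi_\lambda(\y)$ on its unfavourable side. The proof rests on three
observations.
\begin{enumerate}
\item For fixed $\lambda$, the map $\Phi_\lambda$ sends $\mathrm{H}^1$-balls to
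relatively compact subsets of $\rL^2$. Hence $n=n(\lambda)$ can be chosen in
advance so that the discarded part of $\Phi_\lambda(\y)$ has norm at most one
(Lemma \ref{lem:n}). This removes the obstacle and leaves a single limit.
\item Once the time derivative is bounded, one inner product with $-\Delta\y$ at
a fixed time gives the $\mathrm{H}^2$ bound. There is no need to test with
$\Phi_\lambda(\y)$, because the equation itself bounds this term (Proposition
\ref{prop:stat}).
\item The $\mathrm{H}^2$ bound makes the approximations converge uniformly in
space and time. The convective and damping terms therefore pass to the limit by
continuity.
\end{enumerate}

The order of the estimates, first the time derivative and then a stationary
estimate, is that of \cite{KZ} for equations without potential. Estimating the
time derivative goes back to \cite{KL}, and we use time translations for it as
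in \cite{Br,GKM}. The absorption of convection by damping is taken from
\cite{KZ,HR}. Our contribution is to make this scheme work in the presence of
the potential, through (1) and (2). Apart from standard Sobolev inequalities and
basic properties of $\Phi_\lambda$, the tools are the Picard-Lindel\"of,
Arzel\`a-Ascoli and Banach-Alaoglu theorems. No result of \cite{GKM} is used,
nor any existence theorem for partial differential equations or for evolution
equations in infinite dimensions.

\subsection{Outline of the paper}
Section \ref{sec2} fixes the notation and states Theorem \ref{thm:main}. Section
\ref{sec3} contains the time-independent ingredients, and Section \ref{sec4}
proves the theorem. Section \ref{sec5} records its consequence for flow
invariance. The local result for $d=3$ and $r\in[1,3]$ is in Appendix \ref{app}.

\section{Functional Settings and Preliminaries}\label{sec2}

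\subsection{Function spaces}
Write $\LL^p=\rL^p(\TT^d;\RR^d)$. Let $\HH$, $\VV$ and $\widetilde{\LL}^p$
($2<p<\infty$) be the closures of the smooth periodic divergence-free fields in
$\LL^2$, $\mathrm{H}^1(\TT^d;\RR^d)$ and $\LL^p$, respectively. No condition is
imposed on the mean value. We write $(\cdot,\cdot)$ and $\|\cdot\|_{\HH}$ for
the $\rL^2$ inner product and norm, and
$\|\y\|_{\VV}^2=\|\y\|_{\HH}^2+\|\nabla\y\|_{\HH}^2$. The embedding
$\VV\hookrightarrow\HH$ is compact. Moreover, $\VV\hookrightarrow\LL^p$ for
$p<\infty$ if $d=2$ and for $p\leq6$ if $d=3$, and Ladyzhenskaya's inequality
reads
\begin{equation}\label{lady}
\|\y\|_{\LL^4}^2\leq C\|\y\|_{\HH}^{2-\frac d2}\|\y\|_{\VV}^{\frac d2},
\qquad \y\in\VV.
\end{equation}
For these facts and for Agmon's inequality below, see \cite{RRS}.

A prime denotes the time derivative. We use Gronwall's inequality in the
following form. If $\w\in\W^{1,1}(0,\tau;\HH)$ satisfies
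$(\w',\w)\leq m\|\w\|_{\HH}^2+k\|\w\|_{\HH}$ a.e., where $m,k\geq0$ are
integrable, then
\begin{equation}\label{gron}
\|\w(t)\|_{\HH}\leq\Big(\|\w(0)\|_{\HH}+\int_0^tk\dd s\Big)
\exp\Big(\int_0^tm\dd s\Big),\qquad t\in[0,\tau].
\end{equation}
Indeed, $\psi=(\|\w\|_{\HH}^2+\varepsilon)^{1/2}$ satisfies $\psi'\leq m\psi+k$
for every $\varepsilon>0$.

\subsection{Linear operator}
Let $\cP:\LL^2\to\HH$ be the orthogonal (Leray) projection. On the torus, the
Stokes operator is $\A\y=-\cP\Delta\y=-\Delta\y$, with domain
$\D(\A)=\VV\cap\mathrm{H}^2(\TT^d;\RR^d)$ and norm
$\|\y\|_{\D(\A)}=\|\y\|_{\HH}+\|\A\y\|_{\HH}$. For $\y\in\D(\A)$, we have
\begin{equation}\label{agmon}
\|\y\|_{\VV}^2\leq\|\y\|_{\HH}\|\y\|_{\D(\A)},\qquad
\|\y\|_{\LL^\infty}^2\leq C\|\y\|_{\VV}\|\y\|_{\D(\A)}.
\end{equation}
The first inequality is an integration by parts. The second is Agmon's
inequality on $\TT^3$, and it holds on $\TT^2$ by adding a dummy variable.

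Let $\rP_n$ be the orthogonal projection of $\HH$ onto the finite-dimensional
subspace $\HH_n$ of fields whose Fourier modes satisfy $|k|\leq n$. It commutes
with $\A$, and $\rP_n\to\I$ strongly in $\HH$ and in $\D(\A)$. In particular,
\eqref{agmon} gives $\D(\A)\hookrightarrow\widetilde{\LL}^p$ for all
$p\in(2,\infty)$.

\subsection{Bilinear operator}
For $\y,\z,\w\in\VV$, put
$b(\y,\z,\w)=\int_{\TT^d}(\y\cdot\nabla)\z\cdot\w\dd x$. Since
$\nabla\cdot\y=0$,
\begin{equation}\label{skew}
b(\y,\z,\w)=-b(\y,\w,\z),\qquad b(\y,\z,\z)=0.
\end{equation}
The operator $\cB(\y)=\cP[(\y\cdot\nabla)\y]$ maps $\VV\cap\LL^\infty$ into
$\HH$, is Lipschitz on bounded sets, and satisfies
$\|\cB(\y)\|_{\HH}\leq\|\y\|_{\LL^\infty}\|\nabla\y\|_{\HH}$.

\subsection{Nonlinear operator}
The map $F(a)=|a|^{r-1}a$ is of class $\rC^1$ on $\RR^d$. Hence
$\cC(\y)=\cP F(\y)$ also maps $\VV\cap\LL^\infty$ into $\HH$ and is Lipschitz on
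bounded sets. For $a,c\in\RR^d$, we have the identity (cf.\ \cite{Lq})
\[
(F(a)-F(c))\cdot(a-c)=\tfrac12\big(|a|^{r-1}+|c|^{r-1}\big)|a-c|^2
+\tfrac12\big(|a|^{r-1}-|c|^{r-1}\big)\big(|a|^2-|c|^2\big),
\]
whose last term is non-negative. Thus, for $\y,\z\in\D(\A)$,
\begin{equation}\label{Cmon}
(\cC(\y)-\cC(\z),\y-\z)\geq
\frac12\int_{\TT^d}\big(|\y|^{r-1}+|\z|^{r-1}\big)|\y-\z|^2\dd x.
\end{equation}
As $F$ is monotone, its Jacobian $DF$ is non-negative, and an integration by
parts gives
\begin{equation}\label{CA}
(\cC(\y),\A\y)=\sum_{i=1}^d\int_{\TT^d}DF(\y)\partial_i\y\cdot\partial_i\y\dd x
\geq0,\qquad\y\in\HH_n.
\end{equation}
We collect the single-valued terms of the equation in
\[
\cG(\y)=\mu\A\y+\cB(\y)+\alpha\y+\beta\cC(\y),\qquad\y\in\D(\A).
\]
This operator maps bounded subsets of $\D(\A)$ to bounded subsets of $\HH$, and
$(\cG(\y),\y)\geq\mu\|\nabla\y\|_{\HH}^2$.

\subsection{Main results}
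Put $\f=\cP\g$ and $\Phi=\cP\Psi$. If $\Phi\subset\HH\times\HH$ is maximal
monotone and $\lambda>0$, then $\J_\lambda=(\I+\lambda\Phi)^{-1}$ and
$\Phi_\lambda=\lambda^{-1}(\I-\J_\lambda)$ are single-valued and defined on all
of $\HH$. The map $\Phi_\lambda$ is monotone and Lipschitz with constant
$1/\lambda$, and
\begin{equation}\label{yos}
\Phi_\lambda(\y)\in\Phi(\J_\lambda\y)\ \text{ for }\y\in\HH,\qquad
\|\Phi_\lambda(\bv)\|_{\HH}\leq\|\eta\|_{\HH}\ \text{ for }\eta\in\Phi(\bv);
\end{equation}
see \cite[Chapter II, in particular Propositions 2.2 and 2.6]{Br}.

\begin{hypothesis}\label{hyp}
The operator $\Phi\subset\HH\times\HH$ has the following properties.
\begin{enumerate}
\item[(H.1)] $\Phi$ is maximal monotone.
\item[(H.2)] $\boldsymbol{0}\in\D(\Phi)$.
\item[(H.3)] There are $\gamma\geq0$ and $\varsigma\in[0,\frac1\mu)$, with
$\varsigma=0$ if $d=3$ and $r\geq5$, such that
\[
(\A\y,\Phi_\lambda(\y))\geq-\gamma(1+\|\y\|_{\VV}^2)
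-\varsigma\|\Phi_\lambda(\y)\|_{\HH}^2
\quad\text{for all }\lambda>0,\ \y\in\D(\A).
\]
\end{enumerate}
\end{hypothesis}

After projection, \eqref{model} becomes
\begin{equation}\label{incl}
\left\{
\begin{aligned}
\y'(t)+\cG(\y(t))+\Phi(\y(t))&\ni\f(t),\quad\text{a.e. }t\in[0,T],\\
\y(0)&=\y_0.
\end{aligned}
\right.
\end{equation}
A \emph{strong solution} is a function $\y\in\W^{1,1}(0,T;\HH)$, with
$\y(t)\in\D(\A)\cap\D(\Phi)$ for a.e.\ $t$, which satisfies \eqref{incl} in
$\HH$.

\begin{theorem}\label{thm:main}
Let $T,\mu,\beta>0$ and $\alpha\geq0$, and suppose that
\begin{equation}\label{range}
d=2,\ r\geq1;\qquad\text{or}\qquad d=3,\ r>3;\qquad\text{or}\qquad
d=r=3,\ 4\beta\mu\geq1.
\end{equation}
Let $\Phi$ satisfy Hypothesis \ref{hyp}. Then, for every
$\y_0\in\D(\A)\cap\D(\Phi)$ and $\f\in\W^{1,1}(0,T;\HH)$, the problem
\eqref{incl} has exactly one strong solution, and
\begin{equation}\label{regu}
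\begin{aligned}
\y\in{}&\W^{1,\infty}(0,T;\HH)\cap\rC([0,T];\VV)\cap\rL^\infty(0,T;\D(\A))\\
&\cap\rL^{r+1}(0,T;\widetilde{\LL}^{3(r+1)})\cap\W^{1,2}(0,T;\VV).
\end{aligned}
\end{equation}
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 2.4]{GKM}, which has the same data
and the same conclusion. There $\alpha=0$, $r\geq3$, $\Phi$ is the
subdifferential of a proper lower semicontinuous convex function, and
$2\beta\mu\geq1$ if $d=r=3$. Also, (H.3) is stated there with $\|\y\|_{\HH}$ in
place of $\|\y\|_{\VV}$; the weaker form used here is that of
\cite[Remark 2.5]{GKM}.
\end{remark}

Below, $C$ denotes constants which may depend on $d,\mu,\alpha,\beta,r,\Phi$ and
on the data $T,\y_0,\f$, but never on $\lambda$, $n$, $t$ or the time increment
$h$. We take the continuous representative of $\f$.

\section{Abstract results}\label{sec3}
We need two one-sided bounds for $\cG$, a stationary estimate on $\HH_n$, and a
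rule for choosing $n$. Bounds of the first kind are well known (cf.\
\cite{MS,KZ,GKM}), and we include their proof.

\begin{proposition}\label{prop:mon}
Let $\y,\z\in\D(\A)$ and $\w=\y-\z$. For $d\in\{2,3\}$ and $r\geq1$,
\begin{equation}\label{mon1}
(\cG(\y)-\cG(\z),\w)\geq\frac\mu2\|\nabla\w\|_{\HH}^2
-\frac1{2\mu}\|\z\|_{\LL^\infty}^2\|\w\|_{\HH}^2.
\end{equation}
If \eqref{range} holds, there is $\varrho\geq0$, independent of $\y$ and $\z$,
such that
\begin{equation}\label{mon2}
(\cG(\y)-\cG(\z),\w)\geq-\varrho\big(1+\|\nabla\z\|_{\HH}^2\big)\|\w\|_{\HH}^2.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{skew}, $(\cB(\y)-\cB(\z),\w)=b(\w,\z,\w)$. Hence \eqref{Cmon} gives
\begin{equation}\label{diff}
(\cG(\y)-\cG(\z),\w)\geq\mu\|\nabla\w\|_{\HH}^2+b(\w,\z,\w)
+\frac\beta2\int_{\TT^d}\big(|\y|^{r-1}+|\z|^{r-1}\big)|\w|^2\dd x.
\end{equation}
Since $|b(\w,\z,\w)|=|b(\w,\w,\z)|
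\leq\|\z\|_{\LL^\infty}\|\w\|_{\HH}\|\nabla\w\|_{\HH}$, Young's inequality
yields \eqref{mon1}. To obtain \eqref{mon2}, we insert one of the following
bounds into \eqref{diff}.

\step{Case I}{$d=2$.} By \eqref{lady} and Young's inequality,
\[
|b(\w,\z,\w)|\leq\|\nabla\z\|_{\HH}\|\w\|_{\LL^4}^2
\leq\mu\|\w\|_{\VV}^2+C\|\nabla\z\|_{\HH}^2\|\w\|_{\HH}^2.
\]

\step{Case II}{$d=3$.} By \eqref{range}, the number
$\varrho=\sup_{s\geq0}\big(\frac{s^2}{4\mu}-\beta s^{r-1}\big)$ is finite. Since
$b(\w,\w,\w)=0$, we have $b(\w,\z,\w)=-b\big(\w,\w,\frac{\y+\z}2\big)$.
Therefore
\begin{align*}
|b(\w,\z,\w)|&\leq\mu\|\nabla\w\|_{\HH}^2
+\frac1{4\mu}\int_{\TT^3}\frac{|\y|^2+|\z|^2}{2}\,|\w|^2\dd x\\
&\leq\mu\|\nabla\w\|_{\HH}^2
+\frac\beta2\int_{\TT^3}\big(|\y|^{r-1}+|\z|^{r-1}\big)|\w|^2\dd x
+\varrho\|\w\|_{\HH}^2.\qedhere
\end{align*}
\end{proof}

The next proposition is the only place where (H.3) enters the proof.

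\begin{proposition}\label{prop:stat}
Let $d\in\{2,3\}$ and $r\geq1$, and let $\Phi$ satisfy Hypothesis \ref{hyp}. For
every $R>0$ there is a constant $C_R$, independent of $n$ and $\lambda$, such
that every $\y\in\HH_n$ with
\[
\|\y\|_{\VV}\leq R\quad\text{and}\quad
\|\rP_n\cG(\y)+\Phi_\lambda(\y)\|_{\HH}\leq R
\]
satisfies $\|\A\y\|_{\HH}+\|\Phi_\lambda(\y)\|_{\HH}\leq C_R$.
\end{proposition}

\begin{proof}
Put $X=1+\|\A\y\|_{\HH}$, and let $C$ depend also on $R$. By \eqref{agmon},
$\|\y\|_{\LL^\infty}\leq CX^{1/2}$, so that $\|\cB(\y)\|_{\HH}\leq CX^{1/2}$. By
Sobolev's embedding,
\[
\|\cC(\y)\|_{\HH}\leq\|\y\|_{\LL^{2r}}^r\leq
\begin{cases}
C,&\text{if $d=2$ or $r\leq3$},\\
\|\y\|_{\LL^\infty}^{r-3}\|\y\|_{\LL^6}^3\leq CX^{\frac{r-3}2},
&\text{if $d=3$ and $r>3$}.
\end{cases}
\]
Set $\theta=\frac12$ if $d=2$, and $\theta=\max\{\frac12,\frac{r-3}2\}$ if
$d=3$. The triangle inequality gives
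\begin{equation}\label{phi}
\|\Phi_\lambda(\y)\|_{\HH}\leq R+\|\cG(\y)\|_{\HH}\leq\mu X+CX^\theta.
\end{equation}
Next, take the inner product of $\rP_n\cG(\y)+\Phi_\lambda(\y)$ with
$\A\y\in\HH_n$. By \eqref{CA} and $(\y,\A\y)\geq0$,
\[
\mu\|\A\y\|_{\HH}^2+(\Phi_\lambda(\y),\A\y)
\leq\big(R+\|\cB(\y)\|_{\HH}\big)\|\A\y\|_{\HH}\leq CX^{3/2}.
\]
Using (H.3), \eqref{phi} and $X^2\leq\|\A\y\|_{\HH}^2+2X$, we arrive at
\[
\mu X^2\leq CX^{3/2}+\varsigma\big(\mu X+CX^\theta\big)^2.
\]
If $\varsigma=0$, this bounds $X$. If $\varsigma>0$, then $d=2$ or $r<5$, so
that $\frac12\leq\theta<1$. Expanding the square gives
$\mu(1-\mu\varsigma)X^2\leq CX^{1+\theta}$, which bounds $X$ because
$\mu\varsigma<1$. Finally, \eqref{phi} bounds $\Phi_\lambda(\y)$.
\end{proof}

\begin{lemma}\label{lem:n}
Let $\Phi$ be maximal monotone and $\y_0\in\HH$. For every $\lambda>0$ there is
an integer $n=n(\lambda)\geq1/\lambda$ such that
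\begin{equation}\label{choice}
\|\y_0-\rP_n\y_0\|_{\HH}\leq\lambda\qquad\text{and}\qquad
\sup_{\|\bv\|_{\VV}\leq1/\lambda}\|(\I-\rP_n)\Phi_\lambda(\bv)\|_{\HH}\leq1.
\end{equation}
\end{lemma}

\begin{proof}
The ball $\{\|\bv\|_{\VV}\leq1/\lambda\}$ is relatively compact in $\HH$, and so
is its image under the Lipschitz map $\Phi_\lambda$. The contractions $\I-\rP_n$
tend to zero pointwise on $\HH$, hence uniformly on relatively compact sets.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec4}
The assumptions of Theorem \ref{thm:main} are in force in this section. For
$\lambda>0$, fix $n=n(\lambda)$ as in Lemma \ref{lem:n}, and consider the
following ordinary differential equation in $\HH_n$:
\begin{equation}\label{ode}
\left\{
\begin{aligned}
\y_\lambda'+\rP_n\big(\cG(\y_\lambda)+\Phi_\lambda(\y_\lambda)\big)&=\rP_n\f,\\
\y_\lambda(0)&=\rP_n\y_0.
\end{aligned}
\right.
\end{equation}
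Its vector field is continuous in $t$ and locally Lipschitz in $\y_\lambda$, so
it has a unique maximal solution of class $\rC^1$. For $0<h<T$, we write
$k_h(t)=\|\f(t+h)-\f(t)\|_{\HH}$. By Fubini's theorem,
\begin{equation}\label{kh}
\int_0^{T-h}k_h(t)\dd t\leq h\|\f'\|_{\rL^1(0,T;\HH)}.
\end{equation}

\subsection{Energy estimates for the approximate problem}

\begin{proposition}\label{prop:est}
The solution of \eqref{ode} exists on $[0,T]$. For all sufficiently small
$\lambda>0$, it satisfies
\begin{equation}\label{bound}
\|\y_\lambda'(t)\|_{\HH}+\|\y_\lambda(t)\|_{\D(\A)}
+\|\Phi_\lambda(\y_\lambda(t))\|_{\HH}\leq C,\qquad t\in[0,T].
\end{equation}
\end{proposition}

\begin{proof}
There are three estimates.

\step{Step I}{The energy.} By monotonicity, (H.2) and \eqref{yos}, we have
$(\Phi_\lambda(\y_\lambda),\y_\lambda)
\geq(\Phi_\lambda(\boldsymbol{0}),\y_\lambda)\geq-C\|\y_\lambda\|_{\HH}$.
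Testing \eqref{ode} with $\y_\lambda$ therefore gives
\begin{equation}\label{en}
(\y_\lambda',\y_\lambda)+\mu\|\nabla\y_\lambda\|_{\HH}^2
\leq C\|\y_\lambda\|_{\HH}.
\end{equation}
By \eqref{gron}, $\|\y_\lambda(t)\|_{\HH}\leq C$, so the solution exists on
$[0,T]$. Using \eqref{en} in integrated form and then pointwise, we get
\begin{equation}\label{en2}
\int_0^T\|\nabla\y_\lambda\|_{\HH}^2\dd t\leq C,\qquad
\|\y_\lambda(t)\|_{\VV}^2\leq C\big(1+\|\y_\lambda'(t)\|_{\HH}\big).
\end{equation}

\step{Step II}{The time derivative.} Since $\y_0\in\D(\Phi)$, \eqref{yos} and
\eqref{choice} give
\[
\|\Phi_\lambda(\rP_n\y_0)\|_{\HH}\leq\|\Phi_\lambda(\y_0)\|_{\HH}
+\lambda^{-1}\|\y_0-\rP_n\y_0\|_{\HH}\leq C.
\]
Also $\|\rP_n\y_0\|_{\D(\A)}\leq\|\y_0\|_{\D(\A)}$. Thus \eqref{ode} at $t=0$
shows that $\|\y_\lambda'(0)\|_{\HH}\leq C$.

Let $\w(t)=\y_\lambda(t+h)-\y_\lambda(t)$. Subtract the equations at the times
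$t+h$ and $t$, and test with $\w(t)\in\HH_n$. By \eqref{mon2} and the
monotonicity of $\Phi_\lambda$,
\[
(\w',\w)\leq\varrho\big(1+\|\nabla\y_\lambda\|_{\HH}^2\big)\|\w\|_{\HH}^2
+k_h\|\w\|_{\HH}\quad\text{on }[0,T-h].
\]
Apply \eqref{gron} and \eqref{kh}, divide by $h$ and let $h\to0$. For $t<T$, and
by continuity for $t=T$, we obtain
\begin{equation}\label{dt}
\|\y_\lambda'(t)\|_{\HH}\leq
\big(\|\y_\lambda'(0)\|_{\HH}+\|\f'\|_{\rL^1(0,T;\HH)}\big)
\exp\Big(\varrho\int_0^t\big(1+\|\nabla\y_\lambda\|_{\HH}^2\big)\dd s\Big).
\end{equation}
By the first bound in \eqref{en2}, $\|\y_\lambda'(t)\|_{\HH}\leq C$ on $[0,T]$.

\step{Step III}{The stationary estimate.} By Step II and the second bound in
\eqref{en2}, there is $R$, independent of $\lambda$ and $t$, such that
\[
\|\y_\lambda(t)\|_{\VV}\leq R,\qquad
\|\f(t)\|_{\HH}+\|\y_\lambda'(t)\|_{\HH}+1\leq R.
\]
Rewrite \eqref{ode} as
\[
\rP_n\cG(\y_\lambda)+\Phi_\lambda(\y_\lambda)
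=\rP_n\f-\y_\lambda'+(\I-\rP_n)\Phi_\lambda(\y_\lambda).
\]
If $\lambda\leq1/R$, the last term has norm at most one by \eqref{choice}, so
the right-hand side has norm at most $R$. Proposition \ref{prop:stat}, applied
at each time, gives \eqref{bound}.
\end{proof}

\subsection{Passing to the limit}

\begin{proposition}\label{prop:lim}
The problem \eqref{incl} has a strong solution
\[
\y\in\W^{1,\infty}(0,T;\HH)\cap\rC([0,T];\VV\cap\LL^\infty)
\cap\rL^\infty(0,T;\D(\A)).
\]
\end{proposition}

\begin{proof}
By \eqref{bound}, the functions $\y_\lambda:[0,T]\to\HH$ are uniformly Lipschitz
and take values in a fixed compact set. The Arzel\`a-Ascoli theorem gives a
sequence $\lambda\to0$ along which $\y_\lambda\to\y$ in $\rC([0,T];\HH)$, and
$\y(0)=\y_0$ by \eqref{choice}. Applying \eqref{agmon} to differences and using
\eqref{bound}, we see that the sequence is Cauchy in
$\rC([0,T];\VV\cap\LL^\infty)$. Consequently,
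\[
\cB(\y_\lambda)\to\cB(\y)\quad\text{and}\quad\cC(\y_\lambda)\to\cC(\y)
\quad\text{in }\rC([0,T];\HH).
\]
By \eqref{bound} and the Banach-Alaoglu theorem, along a subsequence,
\[
\y_\lambda'\overset{*}{\rightharpoonup}\y',\qquad
\A\y_\lambda\overset{*}{\rightharpoonup}\A\y,\qquad
\Phi_\lambda(\y_\lambda)\overset{*}{\rightharpoonup}\xi
\qquad\text{in }\rL^\infty(0,T;\HH),
\]
the first two limits being identified in the sense of distributions. Thus $\y$
has the stated regularity. Since $n(\lambda)\to\infty$, we may apply a fixed
$\rP_m$ to \eqref{ode} and pass to the limit. As $m$ is arbitrary,
\[
\y'+\cG(\y)+\xi=\f\quad\text{a.e. in }[0,T].
\]

It remains to show that $\xi(t)\in\Phi(\y(t))$ for a.e.\ $t$. Let $t\in(0,T)$ be
a Lebesgue point of $\xi$, let $0<h<T-t$, and let $\eta\in\Phi(\bv)$. By
\eqref{yos} and the monotonicity of $\Phi$,
\[
\int_t^{t+h}\big(\Phi_\lambda(\y_\lambda)-\eta,\J_\lambda\y_\lambda-\bv\big)
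\dd s\geq0.
\]
By \eqref{bound},
$\J_\lambda\y_\lambda=\y_\lambda-\lambda\Phi_\lambda(\y_\lambda)\to\y$ in
$\rC([0,T];\HH)$. Hence $\int_t^{t+h}(\xi-\eta,\y-\bv)\dd s\geq0$. Dividing by
$h$ and letting $h\to0$ gives $(\xi(t)-\eta,\y(t)-\bv)\geq0$. This holds for
every pair $\bv,\eta$ in the graph of $\Phi$. By maximality, $\y(t)\in\D(\Phi)$
and $\xi(t)\in\Phi(\y(t))$.
\end{proof}

\subsection{Uniqueness}
From now on, $\y$ is the solution just constructed, and
\[
M=\frac1{2\mu}\max_{t\in[0,T]}\|\y(t)\|_{\LL^\infty}^2<\infty.
\]

\begin{proposition}\label{prop:uni}
Every strong solution of \eqref{incl} coincides with $\y$.
\end{proposition}

\begin{proof}
Let $\widetilde{\y}$ be a strong solution and $\w=\widetilde{\y}-\y$. By the
monotonicity of $\Phi$ and \eqref{mon1} with $\z=\y(t)$, we have
$(\w',\w)\leq M\|\w\|_{\HH}^2$ a.e. Since $\w(0)=\boldsymbol{0}$, \eqref{gron}
gives $\w=\boldsymbol{0}$.
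\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
In view of Propositions \ref{prop:lim} and \ref{prop:uni} and the embedding
$\D(\A)\hookrightarrow\widetilde{\LL}^{3(r+1)}$, it only remains to prove that
$\y'\in\rL^2(0,T;\VV)$. Let $\w(t)=\y(t+h)-\y(t)$, so that
$\|\w(t)\|_{\HH}\leq Ch$. By \eqref{mon1} and the monotonicity of $\Phi$,
\[
(\w',\w)+\frac\mu2\|\nabla\w\|_{\HH}^2
\leq M\|\w\|_{\HH}^2+k_h\|\w\|_{\HH}\leq Ch^2+Chk_h
\quad\text{a.e. in }[0,T-h].
\]
Integrating and using \eqref{kh}, we find
\[
\int_0^{T-h}\Big\|\frac{\y(t+h)-\y(t)}{h}\Big\|_{\VV}^2\dd t\leq C.
\]
As $h\to0$, the quotients converge to $\y'(t)$ in $\HH$ for a.e.\ $t$. The norm
of $\VV$, extended by $+\infty$ outside $\VV$, is lower semicontinuous on $\HH$.
Fatou's lemma gives $\y'\in\rL^2(0,T;\VV)$, and \eqref{regu} follows. \qed

\begin{remark}
When $d=r=3$ and $4\beta\mu=1$, the proof of \eqref{mon2} uses up all of the
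viscous dissipation. For this reason the $\W^{1,2}(0,T;\VV)$ bound is derived
last, from \eqref{mon1}, when the solution is already known to be bounded.
\end{remark}

\section{Application to flow invariance}\label{sec5}
Let $\cK\subset\HH$ be closed and convex. Its normal cone at $\y\in\cK$ is
\[
N_{\cK}(\y)=\{\eta\in\HH:(\eta,\y-\z)\geq0\text{ for all }\z\in\cK\}.
\]
Following \cite{BS} and \cite[Section 5.1]{GKM}, one looks for a feedback
control that keeps the flow in $\cK$. Theorem \ref{thm:main} provides one
throughout the range \eqref{range}.

\begin{corollary}
Assume \eqref{range}, $\boldsymbol{0}\in\cK$, and
$(\I+\varepsilon\A)^{-1}\cK\subset\cK$ for all $\varepsilon>0$. Let
$\y_0\in\D(\A)\cap\cK$ and $\f\in\W^{1,1}(0,T;\HH)$. Then there is a unique pair
$(\y,\mathbf{U})$, with $\y:[0,T]\to\cK$ in the class \eqref{regu} and
$\mathbf{U}\in\rL^\infty(0,T;\HH)$, such that $\y(0)=\y_0$ and
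\[
\y'+\cG(\y)=\f+\mathbf{U},\qquad\mathbf{U}\in-N_{\cK}(\y)
\qquad\text{a.e. in }[0,T].
\]
\end{corollary}

\begin{proof}
The operator $\Phi=N_{\cK}$ is maximal monotone with domain $\cK$, and its
resolvent is the nearest-point projection $\rP_{\cK}$. We recall the classical
verification of (H.3) (cf.\ \cite[Chapter IV]{Br}). Let $\y\in\D(\A)$,
$\z=\rP_{\cK}\y$ and $\w=\y-\z=\lambda\Phi_\lambda(\y)$. The operator
$S_\varepsilon=(\I+\varepsilon\A)^{-1}$ is a linear contraction, and
$S_\varepsilon\z\in\cK$. Hence
\[
\varepsilon(S_\varepsilon\A\y,\w)=(\y-S_\varepsilon\y,\w)
=(\w-S_\varepsilon\w,\w)+(\z-S_\varepsilon\z,\w)\geq0.
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives (H.3) with
$\gamma=\varsigma=0$. Apply Theorem \ref{thm:main} and put
$\mathbf{U}=\y'+\cG(\y)-\f$. Since $\y$ is continuous and $\cK$ is closed,
$\y(t)\in\cK$ for every $t$.
\end{proof}

\appendix
\section{The case of $d=3$ and $r\in[1,3]$}\label{app}
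Condition \eqref{range} entered the proof of Theorem \ref{thm:main} only through
\eqref{mon2}, in Step II of Proposition \ref{prop:est}. Without it, the argument
works for a short time. We keep the same class of data; the rougher data
considered in \cite[Appendix A]{GKM} are not treated here.

\begin{theorem}
Let $d=3$, $r\in[1,3]$, $T,\mu,\beta>0$ and $\alpha\geq0$. Let $\Phi$ satisfy
Hypothesis \ref{hyp}, and let $\y_0\in\D(\A)\cap\D(\Phi)$ and
$\f\in\W^{1,1}(0,T;\HH)$. Then there is $T_0\in(0,T]$ such that the conclusions
of Theorem \ref{thm:main} hold on $[0,T_0]$.
\end{theorem}

\begin{proof}
By \eqref{lady} and Young's inequality,
\[
|b(\w,\z,\w)|\leq C\|\nabla\z\|_{\HH}\|\w\|_{\HH}^{1/2}\|\w\|_{\VV}^{3/2}
\leq\mu\|\w\|_{\VV}^2+C\|\nabla\z\|_{\HH}^4\|\w\|_{\HH}^2.
\]
Thus \eqref{diff} gives \eqref{mon2}, and hence \eqref{dt}, with the fourth
power of the gradient norm in place of its square. Step I of Proposition
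\ref{prop:est} is unchanged. The second bound in \eqref{en2} then yields
constants $C_0,C_1>0$, independent of $\lambda$, such that
\[
\|\y_\lambda'(t)\|_{\HH}\leq
C_0\exp\Big(C_1\int_0^t\big(1+\|\y_\lambda'\|_{\HH}^2\big)\dd s\Big),
\qquad t\in[0,T].
\]
Choose $T_0\in(0,T]$ with $C_1(1+4C_0^2)T_0<\ln2$. The continuous function
$\|\y_\lambda'\|_{\HH}$ is at most $C_0$ at $t=0$. It cannot reach $2C_0$ in
$[0,T_0]$, since at the first such time the right-hand side would be less than
$2C_0$. This is the conclusion of Step II on $[0,T_0]$, and the rest of Section
\ref{sec4} applies with $T_0$ in place of $T$.
\end{proof}

\end{document}
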